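# A Counting Proof That Resilient System Design Is $\Sigma_3^P$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pfetsch and Schmitt showed that it is $\Sigma_3^P$-complete to decide whether some system design survives every failure of at most $k$ components. Their result holds when design and operation are described by binary linear systems, every component may fail, and $k$ is part of the input. We give a simpler proof of the same statement. The reduction from quantified satisfiability describes the operation of the system by one inequality per clause and one cardinality constraint. It needs no gadget to detect inconsistent failure patterns or to protect components. We also derive their two inequality descriptions of resilient binary designs, for arbitrary recourse sets, in one short argument.

**Keywords:** multi-level optimization, interdiction, resilience, polynomial hierarchy

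## 1 Introduction

A fault-tolerant system is planned in three stages: components are built, some of them break, and the system is then run on a subset of those that remain. Pfetsch and Schmitt [7] study a general model of this process and apply it to water networks, trusses, and gas networks.

In their model, a design is a vector $(x,y)\in\{0,1\}^n\times\{0,1\}^m$. The part $x$ selects components that can fail, and $y$ selects components that cannot. Writing $|z|$ for the number of ones in a binary vector $z$, the failure scenarios are
$$\mathcal Z_k:=\{z\in\{0,1\}^n : |z|\le k\}.$$
A set $\mathcal X\subseteq\{0,1\}^{n+m}$ contains the admissible designs, and a *recourse set* $\tilde{\mathcal X}\subseteq\{0,1\}^{n+m}$ contains the configurations in which the damaged system can operate. The model in [7] also has state variables, such as flows. These do not occur in the constraints that link the stages, so we project them out.

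The main complexity result of [7] says that deciding the existence of an admissible design that withstands all scenarios is $\Sigma_3^P$-complete, for $m=0$, linear constraints, and $k$ given in the input. The three stages match the quantifiers $\exists\,\forall\,\exists$, but a reduction has to overcome two obstacles:

1. The adversary may attack any component, including those meant to encode existential variables.
2. The adversary can force a variable to be $0$ but cannot directly force it to be $1$, since the operator may switch off an intact component.

### 1.1 Contribution and Outline

We overcome both obstacles with a single count. The $k$ universal variables get one component each, we add $k$ padding components, and the operator must use at least $k$ of these $2k$ components. Using more than $k$ satisfies all clause inequalities, so the adversary has to spend its entire budget here. This settles the first obstacle. Exactly $k$ of the $2k$ components then survive, and the operator must use all of them. This settles the second.

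The proof in [7, Lemma 2.3] instead represents each universal variable by two literal components and a third component that detects when both literals survive. A scenario may then destroy both literals, neither literal, or the detector. A pigeonhole argument and an exchange argument are used to discard such scenarios. In our reduction *every* choice of $k$ failures among the $2k$ components encodes a truth assignment, so the detectors and both arguments disappear. For a formula with $M$ clauses and $N$ variables per quantifier, the number of components drops from $7N$ to $5N$, and the number of recourse inequalities from $M+3N$ to $M+1$.

Section 2.1 contains the proof, which relies only on the completeness of quantified satisfiability. Section 2.2 treats the other central statement of [7], the description of resilient designs by inequalities [7, Lemmas 2.4 and 2.5]. There we only condense the argument; the underlying duality is the same as in [7].

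### 1.2 Literature Overview

Several ingredients of our reduction come from Pfetsch and Schmitt [7]: the source problem, the choice of $k$, the encoding of the outer existential variables by complementary pairs, and the idea that a badly spent budget should relax all clauses. Padding a binary vector to constant weight is a standard device. What we add is the use of one count both to relax the clauses and to fix the universal variables. We are not aware of an earlier proof of the theorem along these lines.

The closest later argument is due to Goerigk, Lendl, and Wulf [3, Theorem 1], who adapt the proof in [7] to a problem called robust adjustable SAT. There the first-stage assignment is frozen and only designated variables can be attacked, so the first obstacle is absent. Their proof keeps the literal pairs and the detectors. It produces a pure CNF formula, which is useful for further reductions, whereas we exploit that linear inequalities can count.

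Grüne and Wulf [5] lift NP-completeness to higher levels of the polynomial hierarchy for many combinatorial problems. In [6] they treat two-level interdiction in which every element can be attacked, using gadgets that make selected elements invulnerable. Interdiction games with more levels are studied by Boggio Tomasaz et al. [1] and by Grüne, Johannes, Orlin, and Wulf [4]. Poss et al. [8] classify robust integer programs with general uncertainty sets. None of these results is used below.

## 2 Resilience Optimization

**Definition 2.1.** A *response* of a design $(x,y)$ to a scenario $z$ is a point $(\tilde x,\tilde y)\in\tilde{\mathcal X}$ with $\tilde x\le x$, $\tilde y\le y$, and $\tilde x\le \mathbf 1-z$. The design is *$k$-resilient* if it has a response to every $z\in\mathcal Z_k$.

### 2.1 Complexity

In this section $m=0$, so every component can fail.

**Definition 2.2** ([7]). An instance of (RES) consists of $k\in\mathbb N$ and two rational linear systems whose binary solutions form $\mathcal X,\tilde{\mathcal X}\subseteq\{0,1\}^n$. The question is whether $\mathcal X$ contains a $k$-resilient design.

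We use the following classical result of Stockmeyer [9] and Wrathall [10]. For a formula $\varphi$ in conjunctive normal form in three vectors $u,v,w$ of Boolean variables, deciding the truth of
$$\exists u\ \forall v\ \exists w\quad \varphi(u,v,w) \tag{1}$$
is $\Sigma_3^P$-complete under polynomial-time many-one reductions. Without the block $u$, the problem is $\Pi_2^P$-complete.

**Theorem 2.3.** (RES) *is $\Sigma_3^P$-complete.*

*Proof.* The problem has the form $\exists x\,\forall z\,\exists\tilde x$ with a polynomial-time predicate, so it lies in $\Sigma_3^P$.

For hardness, take a sentence (1) with clauses $C_1,\dots,C_M$, and let $k$ be the length of $v$. The components form five blocks $(u,\bar u,v,p,w)$, where $\bar u$ has the length of $u$ and the padding block $p$ has length $k$. Let $L_j(u,\bar u,v,w)$ be the sum of the literals of $C_j$, where we write
$$\neg u_i \text{ as } \bar u_i,\qquad \neg v_i\text{ as } 1-v_i,\qquad \neg w_i\text{ as } 1-w_i .$$
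On binary points, $L_j$ is nonnegative and is nondecreasing in $u$ and $\bar u$. Moreover, $(u,v,w)$ satisfies $C_j$ if and only if $L_j(u,\mathbf 1-u,v,w)\ge1$. With the abbreviation $s:=|v|+|p|-k$, define
$$
\begin{aligned}
\mathcal X&:\quad u+\bar u=\mathbf 1,\\
\tilde{\mathcal X}&:\quad s\ge0,\qquad L_j(u,\bar u,v,w)+s\ge1\quad(j=1,\dots,M).
\end{aligned}\tag{2}
$$
These systems are linear and can be written down in polynomial time.

Suppose that (1) is true, with witness $u^*$. We claim that the design $(u^*,\mathbf 1-u^*,\mathbf 1,\mathbf 1,\mathbf 1)\in\mathcal X$ is $k$-resilient. Given a scenario, let $(v,p)$ indicate the survivors among the $2k$ components of the third and fourth blocks. At most $k$ of these components fail, so $s\ge0$.

- If $s\ge1$, then $(\mathbf 0,\mathbf 0,v,p,\mathbf 0)$ is a response.
- If $s=0$, then $k$ failures lie in these two blocks, so the other blocks are intact. Choose $w$ such that $\varphi(u^*,v,w)$ holds. Then $(u^*,\mathbf 1-u^*,v,p,w)$ is a response.

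Conversely, suppose that a design in $\mathcal X$ with first two blocks $(u^*,\mathbf 1-u^*)$ is $k$-resilient, and let $v^*\in\{0,1\}^k$. The scenario $z=(\mathbf 0,\mathbf 0,\mathbf 1-v^*,v^*,\mathbf 0)$ has exactly $k$ failures, so there is a response $(u,\bar u,v,p,w)$. It satisfies $(v,p)\le(v^*,\mathbf 1-v^*)$. The right-hand side has exactly $k$ ones, so $s\ge0$ forces equality. Hence $v=v^*$ and $s=0$, and for every $j$,
$$1\le L_j(u,\bar u,v^*,w)\le L_j(u^*,\mathbf 1-u^*,v^*,w).$$
Thus $\varphi(u^*,v^*,w)$ holds. Since $v^*$ was arbitrary, (1) is true. $\square$

**Example 2.4.** The component $p_i$ does not represent the literal $\neg v_i$. Let $k=2$ and let both $v_1$ and $p_1$ fail. In an encoding by literal pairs, this scenario would be inconsistent and would need separate treatment. In (2), the operator must keep $v_2$ and $p_2$ switched on, and the scenario simply means $v=(0,1)$.

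*Remark 1.* Regard clauses as sets of literals. Then all coefficients in (2) are integers of absolute value at most $2$, and all right-hand sides have absolute value $O(n)$. Hardness therefore persists under unary encoding.

The same construction settles two variants.

**Corollary 2.5.** *Let $m=0$, let $\tilde{\mathcal X}$ be given by a linear system, and let $k$ be part of the input.*

(a) *Deciding whether a given design is $k$-resilient is $\Pi_2^P$-complete.*

(b) *Deciding, for a given $B$, whether there is a $k$-resilient design $x\in\{0,1\}^n$ with $|x|\le B$ is $\Sigma_3^P$-complete.*

*Proof.* Membership follows from Definition 2.1 in both cases. For (a), omit the blocks $u$ and $\bar u$. By the proof above, the design $\mathbf 1$ is $k$-resilient if and only if $\forall v\,\exists w\ \varphi(v,w)$.

For (b), append a new variable $t$ to $v$. Replace each $C_j$ by $C_j\vee t$, and add all clauses $\neg t\vee w_i$ and $u_i\vee\neg u_i$. This preserves the truth value of (1). Construct (2) for the new sentence and put $B:=n-q$, where $q$ is the length of $u$. Every $x\in\mathcal X$ satisfies $|x|\le B$, so it suffices to show that every $k$-resilient $x$ with $|x|\le B$ lies in $\mathcal X$.

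As above, for each $v^*$ resilience gives a point $(u,\bar u,v^*,\mathbf 1-v^*,w)\le x$ at which all clause sums are at least $1$. Taking $v^*=\mathbf 0$ shows that $x$ contains the whole block $p$. Taking $v^*=\mathbf 1$ and using the added clauses shows that $x$ contains the blocks $v$ and $w$ and at least one component of each pair $\{u_i,\bar u_i\}$. Since $x$ omits at least $q$ components, it omits exactly one from each pair. Thus $x\in\mathcal X$. $\square$

### 2.2 Reformulations

We now allow any $m\ge0$ and any recourse set $\tilde{\mathcal X}\subseteq\{0,1\}^{n+m}$, linear or not. Following [7], put
$$
\begin{aligned}
\mathbb F&:=\{(\alpha,\beta)\in\{0,1\}^{n+m}:\ \alpha^\top\tilde x+\beta^\top\tilde y\ge1\ \ \forall(\tilde x,\tilde y)\in\tilde{\mathcal X}\},\\
\mathbb F_k&:=\{(\alpha,\beta,\gamma)\in\{0,1\}^{n+m}\times\mathcal Z_k:\ (\alpha+\gamma)^\top\tilde x+\beta^\top\tilde y\ge1\ \ \forall(\tilde x,\tilde y)\in\tilde{\mathcal X}\}.
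\end{aligned}
$$
Both descriptions in [7] rest on the elementary blocking duality of set families, see Edmonds and Fulkerson [2]. The proof below includes the part of it that we need.

**Lemma 2.6.** *For $(x,y)\in\{0,1\}^{n+m}$, the following are equivalent:*

(i) *$(x,y)$ is $k$-resilient;*

(ii) *$\alpha^\top x+(k+1)\beta^\top y\ge k+1$ for all $(\alpha,\beta)\in\mathbb F$;*

(iii) *$\alpha^\top x+\beta^\top y\ge1$ for all $(\alpha,\beta,\gamma)\in\mathbb F_k$.*

*Proof.* Identify binary vectors with sets of components, and let $D$ be the design. Then $\mathbb F$ consists of the sets that meet every member of $\tilde{\mathcal X}$. A set contains no member of $\tilde{\mathcal X}$ exactly when its complement lies in $\mathbb F$. As $\mathbb F$ is closed under supersets, this happens exactly when the set is disjoint from some member of $\mathbb F$. Applying this to the sets $D\setminus Z$, we see that (i) fails if and only if
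$$T\cap D\subseteq Z\qquad\text{for some }T\in\mathbb F\text{ and }Z\in\mathcal Z_k. \tag{3}$$

For a given $T$, such a $Z$ exists exactly when $T\cap D$ has at most $k$ elements, all of which can fail. This says that the inequality in (ii) belonging to $T$ is violated.

A violation of (iii) is a pair $(S,Z)$ with $Z\in\mathcal Z_k$, $S\cup Z\in\mathbb F$, and $S\cap D=\emptyset$. Such a pair gives (3) with $T=S\cup Z$, and (3) gives such a pair with $S=T\setminus Z$. $\square$

## 3 Conclusion

The $\Sigma_3^P$-completeness of linear resilient design follows from the two systems in (2). One count confines the relevant failures to the universal and padding components and prevents the operator from changing the assignment that these failures encode. As in [7], the number $k$ grows with the formula. The argument also uses the ability of linear inequalities to count, so it does not replace the gadgets of [3, 6] for problems whose recourse set must have a prescribed combinatorial form.
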